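\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{times}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\fp}{fp}
\DeclareMathOperator{\Con}{Con}
\DeclareMathOperator{\Ver}{Ver}
\DeclareMathOperator{\Dec}{Dec}
\DeclareMathOperator{\Agr}{Agr}
\DeclareMathOperator{\Score}{Score}

\title{Distributed Computation of Near-Optimal Sparse Cuts\\ in Weighted Networks Takes Almost Linear Time}
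\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse cuts locate the bottlenecks of a network. Das Sarma, Molla and Pandurangan began the study of computing them in the CONGEST model. They proved a lower bound of $\tilde\Omega(\sqrt n+D)$ rounds for weighted $n$-node networks of diameter $D$, and asked whether the linear term in their running time can be reduced to match it. Later work removed this term for cuts with a quadratic loss in conductance. For cuts within a factor $1+\eps$ of the optimum, the best known algorithm still takes $\tilde O(n/\eps^2)$ rounds.

We show that on weighted networks this algorithm has the right exponent as $\eps$ tends to zero. For every $\delta>0$ there is a constant $\eps>0$ such that approximating the conductance within a factor $1+\eps$ requires $\Omega(n^{1-\delta})$ rounds. The bound is unconditional and applies to randomized algorithms with unlimited local computation. It holds on networks with diameter at most three, constant conductance, and positive integer weights of size $O(n)$.

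The proof constructs a probabilistically checkable proof of membership in an arbitrary set. It has almost linear length, and it satisfies parity checks that form a strong expander. These checks let us express the verifier as a sparsest cut problem that two players can share across $O(\log n)$ edges.
\end{abstract}

\section{Introduction}\label{sec:intro}

The conductance of a network measures its worst bottleneck. It governs how quickly random walks mix and how much congestion routing must incur. A network that can find its own sparse cuts knows which of its links are critical. We study how long this takes when the nodes do the computation themselves, using short messages.

Das Sarma, Molla and Pandurangan \cite{DMP} gave the first algorithms with guarantees for this task. If the network has a cut of conductance $\phi$ and balance $b$, they find a cut of conductance $\tilde O(\sqrt\phi)$ in $\tilde O(\frac1b(\frac1\phi+n))$ rounds. They also showed that any multiplicative approximation needs $\tilde\Omega(\sqrt n+D)$ rounds on weighted networks, and asked whether the term $n$ can be brought down to this bound. For their quadratic guarantee, Kuhn and Molla \cite{KM} removed the term altogether.

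For cuts that are close to optimal, the gap between $\sqrt n$ and $n$ has remained. A $(1+\eps)$-approximation can be found in $\tilde O(n/\eps^2)$ rounds by collecting a sparsifier at one node \cite{KX,MdV}, and no faster method is known. NP-hardness does not explain this, because local computation is free in the model. The lower bound of \cite{DMP} does not explain it either. That bound uses edges of weight zero and concerns deciding whether the conductance is zero. As Maus and de Vos \cite{MdV} point out, it says nothing when the conductance is bounded away from zero.

In this paper we show that near-optimal sparse cuts in weighted networks require almost linear time. This holds even when $D$, $1/\phi$ and $1/b$ are all constants.

Our approach is a reduction from set disjointness. Alice builds half of the network from her set $A$, in such a way that a very sparse cut must spell out a locally checkable proof that some element $i$ belongs to $A$. Bob does the same with his set $B$. The two halves compare encodings of their elements across $O(\log n)$ edges.

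The main obstacle is that a cut cannot express negation. We represent a proof bit by two nodes, one for each value, and want the cut to select exactly one of them. Edges can only encourage nodes to stay together. The sole opposing force is the denominator of the conductance, which asks for about half of all nodes to be selected. A cut can therefore cheat by selecting both values of some bits and neither value of others. Feige \cite{Feige} and Khot \cite{Khot} showed that such cheating does not pay if the verifier's queries look random. We need a proof system with a property of this kind and with almost linear length. We also need the one global balance condition to control both players at once.

\subsection{Model and Definitions}

\subsubsection{Distributed Computing Model}
The network is a connected undirected graph $G=(V,E)$ with $n$ nodes, hop diameter $D$, and positive integer edge weights bounded by a polynomial in $n$. We use the CONGEST model \cite{Peleg}. Each node has an $O(\log n)$-bit identifier and initially knows $n$, the identifiers of its neighbors, and the weights of its edges. In each synchronous round, $O(\log n)$ bits can be sent in each direction over each edge, whatever its weight. Nodes may share random bits and may perform arbitrary local computation. The running time is the number of rounds. The notations $\tilde O$ and $\tilde\Omega$ hide polylogarithmic factors.

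\subsubsection{Definitions}
For $S\subseteq V$, let $\cut(S)$ be the total weight of the edges between $S$ and $\bar S=V\setminus S$. Let $\vol(S)$ be the sum of the weighted degrees of the nodes in $S$.

\begin{definition}[\textbf{Conductance}]
For $\emptyset\ne S\subsetneq V$, put $\phi(S)=\cut(S)/\min\{\vol(S),\vol(\bar S)\}$. The conductance of the network is $\phi(G)=\min_S\phi(S)$.
\end{definition}

\begin{definition}[\textbf{Balance}]
The balance of $S$ is $b=\min\{|S|,|\bar S|\}/n$. The cut is a \emph{bisection} if $|S|=\lfloor n/2\rfloor$.
\end{definition}

\subsection{Problem Statement and Our Results}

\subsubsection{Problem Statement}
A $(1+\eps)$-approximation algorithm must output either a number between $\phi(G)$ and $(1+\eps)\phi(G)$, or a cut whose conductance lies in this range. In the second case each node only has to know its own side. The algorithm must succeed with probability at least $2/3$.

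\subsubsection{Our Results}
In the following statements, all hidden constants may depend on $\delta$.

\begin{theorem}[cf.\ Section \ref{sec:lb}]\label{thm:main}
For every $\delta>0$ there are constants $\eps,\phi_0>0$ such that any randomized CONGEST algorithm that distinguishes the following two cases on weighted networks, with probability at least $2/3$, takes $\Omega(n^{1-\delta})$ rounds:
\begin{itemize}
\item some bisection has conductance at most $\phi_0$;
\item every cut has conductance greater than $(1+\eps)\phi_0$.
\end{itemize}
This holds even on networks with diameter at most $3$, conductance at least $\phi_0/2$, $O(n)$ edges, and positive integer weights of size $O(n)$. The same bound holds for every $(1+\eps)$-approximation algorithm.
\end{theorem}

Hence there is no approximation scheme for weighted networks with running time $f(\eps,D,\phi)\cdot n^{c}$, for any function $f$ and any constant $c<1$. The exponent $c=1$ is achieved, up to logarithmic factors, by the sparsifier algorithm. The theorem also covers the balanced problem of \cite{DMP}: the promised cut is perfectly balanced, while the algorithm may return a cut of any balance.

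The theorem separates conductance from two closely related quantities. The minimum cut of a weighted network can be computed exactly in $\tilde O(\sqrt n+D)$ rounds \cite{DEMN}. On networks of constant conductance, the spectral gap can be approximated within any fixed factor $1+\eps$ in $O(\log^2n)$ rounds \cite{MdV}.

Theorem \ref{thm:main} follows from the construction below.

\begin{theorem}[cf.\ Section \ref{sec:cuts}]\label{thm:family}
For every $\delta>0$ there are $\eps,\phi_0>0$ such that for all large $n$ there are a set $I$ with $|I|\ge n^{1-\delta/2}$, a partition of $n$ nodes between Alice and Bob, and weighted networks $G(A,B)$ on these nodes, for $A,B\subseteq I$, with the following properties.
\begin{enumerate}
\item The edges among Alice's nodes, and their weights, depend only on $A$. Those among Bob's nodes depend only on $B$. There are $O(\log n)$ other edges, and they depend on neither set.
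\item The network has diameter at most $3$, conductance at least $\phi_0/2$, $O(n)$ edges, and positive integer weights of size $O(n)$.
\item If $A\cap B\ne\emptyset$, some bisection has conductance at most $\phi_0$.
\item If $A\cap B=\emptyset$, every cut has conductance greater than $(1+\eps)\phi_0$.
\end{enumerate}
\end{theorem}

The constant $\eps$ that we obtain is very small, and the construction needs weights. We make no claim about unweighted networks or about large approximation factors.

\subsection{Outline of This Paper}
Section \ref{sec:code} constructs an algebraic code. Section \ref{sec:pcp} uses it to check membership in a set with a constant number of queries. Section \ref{sec:cuts} turns the verifier into a network and proves Theorem \ref{thm:family}. Section \ref{sec:lb} derives the lower bound, and Section \ref{sec:conclusion} lists open problems. Apart from the Riemann--Roch theorem, we use three external results: the existence of curves with many points, the linearity test, and the communication bound for set disjointness. Each is stated where it is needed.

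\subsection{Related Work}

After \cite{DMP}, Kuhn and Molla \cite{KM} obtained conductance $\tilde O(\sqrt\phi)$ in $\tilde O(D+\frac1{b\phi})$ rounds. Chen, Meierhans, Probst Gutenberg and Saranurak \cite{CMGS} implemented a cut-matching game, which gives a polylogarithmic approximation on unweighted networks in $\mathrm{poly}(\log n,1/\phi)$ rounds. Maus and de Vos \cite{MdV} compute a value between $\phi$ and $\sqrt{2.01\phi}$ in $O(\log^2 n/\phi)$ rounds, and prove $\Omega(D)$ lower bounds. To our knowledge, $\tilde\Omega(\sqrt n+D)$ was the best lower bound for any fixed approximation factor.

Reductions from set disjointness are a standard source of CONGEST lower bounds \cite{DHK,FHW}. Comparing two indices across logarithmically many edges is the idea of the bit gadget of Abboud, Censor-Hillel, Khoury and Paz \cite{ACKP}. Bachrach et al.\ \cite{BCD} used error-correcting codes to create approximation gaps in such reductions.

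In the centralized setting, Feige \cite{Feige} derived hardness of bisection from a hypothesis on random formulas. Khot \cite{Khot} constructed a quasi-random probabilistically checkable proof (PCP) of subexponential length. Amb\"uhl, Mastrolilli and Svensson \cite{AMS} used it to rule out an approximation scheme for sparsest cut, unless NP has randomized subexponential algorithms. A recent preprint \cite{OAI} states that uniform sparsest cut is NP-hard to approximate within every constant. These results concern computation time and do not bound communication. We use none of them, but our representation of bits by pairs of nodes follows \cite{Feige,Khot}.

The starting point of our code is due to Mao \cite{Mao}, who used it to build Cayley high-dimensional expanders. In the dual of a Riemann--Roch space, point evaluations form an expanding set of directions, and minors of a multiplication matrix are affine along all of them. We take products of Frobenius conjugates of such minors. We show that they interpolate arbitrary data on a set of almost linear size, and that they have a division property. Our local testing argument is the majority vote of \cite{BLR,RS}, iterated with the help of expansion in the spirit of \cite{DELLM}. Certifying the value of a polynomial by exhibiting quotients is a known technique \cite{BS,PST}, as is the use of products of algebraic geometry codes in PCPs \cite{BKKMS}. Our verifier plays the role of a PCP of proximity \cite{BGHSV}.

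\section{A Code with Expanding Lines}\label{sec:code}

Fix an integer $\kappa\ge13$, to be chosen at the end in terms of $\delta$. Put
\[
p=2^\kappa,\qquad q=p^8,\qquad d=p/4,\qquad \lambda=\frac1{256p^3}.
\]
The fields $\F_p\subset\F_q$ have characteristic two. From now on a \emph{constant} is a quantity that depends only on $\kappa$, and $O(\cdot)$ hides such constants. The growing parameter is an integer $g$.

\subsection{Points and Directions}

Elkies et al.\ \cite[Theorem 1.2]{EHK} proved the following. If $q$ is an even square and $N_q(g)$ is the largest number of rational points on a curve of genus $g$ over $\F_q$, then
\[
\liminf_{g\to\infty}\frac{N_q(g)}g\ \ge\ \frac{\sqrt q-1}{2+\log2/\log q}.
\]
So for every large $g$ we can fix a curve of genus $g$ with a rational point $P_\infty$ and a set $\cP$ of $M=p^4g/4$ other rational points.

Let $L_k$ be the $\F_q$-space of functions on the curve that have a pole of order at most $k$ at $P_\infty$ and no other pole. We write $f[P]$ for the value of $f$ at $P$. We use the following standard facts \cite{Sti}. Pole orders add under multiplication. A nonzero member of $L_k$ has at most $k$ zeros. For $k\ge2g-1$ we have $\dim L_k=k+1-g$, so every $k\ge 2g$ occurs as a pole order. Fix one function $f_k$ for each pole order $k$ that occurs. Those of order at most $k$ form a basis of $L_k$.

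Put
\[
h=pg/2048,\qquad L=L_{2h},\qquad L'=L_{4h},\qquad N=\dim L=2h+1-g .
\]
Since $2h=\lambda M$, a nonzero member of $L$ vanishes on at most a $\lambda$ fraction of $\cP$, and a nonzero member of $L'$ on at most a $2\lambda$ fraction.

Let $W$ be the dual space of $L$, so $|W|=q^N$. For $P\in\cP$, let $e_P\in W$ be the evaluation $f\mapsto f[P]$. Call a subset $\cQ\subseteq\cP$ \emph{large} if $|\cQ|\ge M/2$. A \emph{$\cQ$-direction} is a vector $a=ce_P$ with $c\in\F_q$ and $P\in\cQ$. A random $\cQ$-direction is obtained by choosing $c$ and $P$ uniformly; we allow $c=0$. Its distribution is invariant under multiplication by nonzero scalars.

\begin{lemma}[\textbf{Expansion}]\label{lem:exp}
The averaging operator $u\mapsto\E_a\,u(\cdot+a)$ on real functions on $W$, where $a$ is a random $\cQ$-direction, has all its nontrivial eigenvalues in $[0,\lambda M/|\cQ|]$.
\end{lemma}
\begin{proof}
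The characters $X\mapsto(-1)^{\Tr_{\F_q/\F_2}X(f)}$, for $f\in L$, form an orthonormal eigenbasis. Averaging over $c$ shows that the eigenvalue belonging to $f$ is $\Pr_{P\in\cQ}[f[P]=0]$. For $f\neq0$ this is at most $\lambda M/|\cQ|$.
\end{proof}

Let $F$ be a function from $W$ to a vector space over $\F_p$. We say that $F$ has \emph{degree at most $k$ on the line $(X,a)$} if the map $t\mapsto F(X+ta)$, for $t\in\F_p$, is given by a polynomial of degree at most $k$ with vector coefficients. Note that $t$ ranges over the small field. Let $\cC_k(\cQ)$ be the class of functions that have degree at most $k$ on $(X,a)$ for every $X\in W$ and every $\cQ$-direction $a$. We write $\cC_k$ for $\cC_k(\cP)$. We will use the identity
\begin{equation}\label{eq:sum}
\sum_{t\in\F_p}\psi(t)=0\qquad\text{for every polynomial $\psi$ of degree at most $p-2$.}
\end{equation}

\subsection{Interpolation and Division}

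Write $X_k=X(f_k)$ for the coordinates of $X\in W$. Fix a basis $\theta_1,\dots,\theta_8$ of $\F_q$ over $\F_p$ and an $\F_2$-subspace $\Sigma_0\subset\F_p$ of size $p/512$. Put $\Sigma=\Sigma_0\theta_1+\dots+\Sigma_0\theta_8$, and define
\[
I=\{X\in W:\ X_k=0\text{ for }k<4g,\ \ X_k\in\Sigma\text{ for }4g\le k\le2h\}.
\]
This is an $\F_2$-subspace of $W$, and it will be the universe of our disjointness problem. We have $\log_2|I|=8(\kappa-9)(2h-4g+1)$ and $\log_2|W|\le16\kappa h$. Hence
\begin{equation}\label{eq:rate}
|I|\ \ge\ |W|^{(1-9/\kappa)(1-4096/p)} .
\end{equation}

Consider the matrix $H(X)=\big(X(f_jf_{j'})\big)_{2g\le j,j'\le h}$, which depends linearly on $X$. A \emph{twisted minor} is a function $X\mapsto\Delta(X)^{p^\sigma}$, where $\Delta$ is a minor of $H$ and $0\le\sigma\le7$. Let $\cV$ be the $\F_q$-span of all products of at most $d$ twisted minors.

\begin{lemma}\label{lem:code}
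The space $\cV$ has the following properties.
\begin{enumerate}
\item[(a)] $\cV\subseteq\cC_d$.
\item[(b)] Every function $I\to\F_q$ is the restriction of a member of $\cV$.
\item[(c)] Let $\xi_1,\dots,\xi_{8N}:W\to\F_p$ be any system of $\F_p$-linear coordinates. For every $\Phi\in\cV$ and $i\in W$ there are $\F_q$-valued functions $Q_1,\dots,Q_{8N}\in\cC_d$ such that
\[
\Phi(X)-\Phi(i)=\sum_l\xi_l(X-i)\,Q_l(X)\qquad\text{for all }X\in W.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The matrix $H(ce_P)=(c\,f_j[P]f_{j'}[P])_{j,j'}$ has rank at most one. So on every line a minor has the form $\Delta(X+ta)=c_0+c_1t$. Since $t^p=t$, its $p^\sigma$-th power is $c_0^{p^\sigma}+c_1^{p^\sigma}t$. Thus twisted minors lie in $\cC_1$, and (a) follows.

(b) Order exponent vectors lexicographically, with the largest index most significant. This is a well-order and is compatible with addition. The function $f_jf_{j'}$ has pole order $j+j'$. So the entry $(j,j')$ of $H$ is a nonzero multiple of $X_{j+j'}$ plus a combination of coordinates with smaller indices.

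Let $\mathcal K\subseteq\{4g,\dots,2h\}$ be nonempty and contain no two consecutive integers. Let $\Delta_{\mathcal K}$ be the minor with rows $\lfloor k/2\rfloor$ and columns $\lceil k/2\rceil$, for $k\in\mathcal K$. Both sequences are strictly increasing. The coordinate $X_{\max\mathcal K}$ occurs only in the last diagonal entry, and no coordinate with a larger index occurs at all. By induction on $|\mathcal K|$, the leading monomial of $\Delta_{\mathcal K}$ is $\prod_{k\in\mathcal K}X_k$.

Now regard $X_{k,\sigma}=X_k^{p^\sigma}$, for $0\le\sigma\le7$, as separate formal variables. The \emph{profile} of a monomial is the vector whose $k$-th entry is its total degree in $X_{k,0},\dots,X_{k,7}$. The twisted minor $\Delta_{\mathcal K}^{p^\sigma}$ equals a nonzero multiple of $\prod_{k\in\mathcal K}X_{k,\sigma}$ plus terms of smaller profile.

We show by induction on the profile that every monomial agrees on $I$ with a member of $\cV$. This suffices, since every function on $I$ is a polynomial in the $X_k$. A monomial that involves an index $k<4g$ vanishes on $I$. For the other monomials there are two cases.

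Suppose that some entry $k$ of the profile exceeds $p/64$. The factor in $X_{k,0},\dots,X_{k,7}$ is a function of $X_k\in\Sigma$. By interpolation on $\Sigma_0^8$, it agrees with a polynomial of total degree at most $8|\Sigma_0|=p/64$ in the eight $\F_p$-coordinates of $X_k$. Each such coordinate has the form $\Tr_{\F_q/\F_p}(cX_k)=\sum_\sigma c^{p^\sigma}X_{k,\sigma}$. Substituting expresses our monomial, on $I$, through monomials of smaller profile.

Suppose instead that all entries are at most $p/64$. For each $\sigma$, each parity, and each $1\le l\le p/64$, let $\mathcal K$ be the set of indices $k$ of that parity for which $X_{k,\sigma}$ has exponent at least $l$. Multiply the twisted minors $\Delta_{\mathcal K}^{p^\sigma}$ over the nonempty sets so obtained. There are at most $8\cdot2\cdot p/64=d$ factors, so the product is in $\cV$. It equals a nonzero multiple of our monomial plus terms of smaller profile. This completes the induction.

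(c) First let $\Phi$ be a minor. Expand it as a minor of the sum $H(i)+H(X-i)$. This writes $\Phi(X)-\Phi(i)$ as a linear combination of nonempty minors of $H(X-i)$. Expand each of these along a row. The entries of $H(X-i)$ are $\F_q$-combinations of the $\xi_l(X-i)$. The cofactors lie in $\cC_1$, because this class is invariant under translation. So the identity holds with $Q_l\in\cC_1$.

Raising the identity to the power $p^\sigma$ fixes the values $\xi_l(X-i)\in\F_p$ and keeps the $Q_l$ in $\cC_1$. This handles twisted minors. For a product of at most $d$ twisted minors $\Psi_k$, use
\[
\prod_k\Psi_k(X)-\prod_k\Psi_k(i)=\sum_k\Big(\prod_{k'<k}\Psi_{k'}(X)\Big)\big(\Psi_k(X)-\Psi_k(i)\big)\prod_{k'>k}\Psi_{k'}(i).
\]
The resulting quotients lie in $\cC_d$. The general case follows by linearity.
\end{proof}

\subsection{Distance and Local Testing}

In the next two lemmas $\cQ$ is large and all directions are $\cQ$-directions. By Lemma \ref{lem:exp}, the nontrivial eigenvalues are at most $2\lambda$.

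\begin{lemma}[\textbf{Distance}]\label{lem:dist}
A nonzero function $F\in\cC_{d+1}(\cQ)$ is nonzero on more than half of $W$.
\end{lemma}
\begin{proof}
Let $\mu>0$ be the density of the support. If $F(X)\neq0$, then $F(X+ta)$ vanishes for at most $d+1$ of the $p-1$ nonzero values of $t$. Since $ta$ has the same distribution as $a$, we get $\Pr_a[F(X+a)\ne0]\ge2/3$. So $X$ and $X+a$ both lie in the support with probability at least $2\mu/3$. By expansion, this probability is at most $\mu^2+2\lambda\mu$. Hence $\mu\ge2/3-2\lambda>1/2$.
\end{proof}

Call the line $(X,a)$ \emph{good} for $F$ if $F$ has degree at most $d$ on it, and \emph{bad} otherwise.

\begin{lemma}[\textbf{Local testing}]\label{lem:test}
Let $\mu\le1/(20p^2)$. Suppose that for every direction $a$, the line $(X,a)$ is bad for $F$ for at most a $\mu$ fraction of the points $X$. Then $F$ differs from some member of $\cC_d(\cQ)$ on at most a $4\mu$ fraction of $W$.
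\end{lemma}
\begin{proof}
We construct a function $F'$ that differs from $F$ on at most a $2\mu$ fraction of $W$ and satisfies the hypothesis with $\mu/2$. Repeating this until the parameter falls below $1/|W|$ proves the lemma.

Put $F_a(X)=\sum_{t\ne0}F(X+ta)$. If $(X,a)$ is good, then $F_a(X)=F(X)$ by \eqref{eq:sum}. Let $F'(X)$ be a most likely value of $F_a(X)$ for a random direction $a$. If $F'(X)\neq F(X)$, then $(X,a)$ is bad with probability at least $1/2$. By Markov's inequality, this happens for at most a $2\mu$ fraction of the points.

Call $(X,a)$ \emph{safe} if $\Pr_{a'}[(X+a',a)\text{ is bad}]\le1/(10p^2)$. In that case, with probability at least $1-1/(10p)$ over $a'$, all the parallel lines $(X+ta',a)$ with $t\neq0$ are good. For fixed $a$, the probability in the definition is a function of $X$ with mean at most $\mu$. By expansion, its variance is at most $4\lambda^2\mu$. By Chebyshev's inequality, the fraction of $X$ for which $(X,a)$ is unsafe is at most
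\[
4\lambda^2\mu\,(20p^2)^2\ \le\ \mu_1:=\frac{\mu}{40p^2}.
\]
Call $X$ \emph{calm} if $\Pr_a[(X,a)\text{ is unsafe}]\le1/(10p)$. All but a $10p\mu_1$ fraction of the points are calm.

Let $X$ be calm and let $a,a'$ be independent directions. With probability at least $1-4/(10p)$, all the lines $(X+ta',a)$ and $(X+ta,a')$ with $t\ne0$ are good. Then
\[
F_a(X)=\sum_{t,t'\ne0}F(X+ta+t'a')=F_{a'}(X).
\]
The largest probability in a distribution is at least its collision probability. So $F_{a'}(X)=F'(X)$ with probability at least $1-4/(10p)$.

Finally, suppose that $(X,a)$ is safe and that all points $X+ta$ are calm. Since $p\cdot\frac4{10p}+\frac1{10p}<1$, there is a direction $a'$ such that all lines $(X+t'a',a)$ with $t'\ne0$ are good and
\[
F'(X+ta)=\sum_{t'\ne0}F(X+t'a'+ta)\qquad\text{for all }t\in\F_p.
\]
Each summand has degree at most $d$ in $t$, so $(X,a)$ is good for $F'$. Thus, for every $a$, the fraction of lines that are bad for $F'$ is at most $(1+10p^2)\mu_1\le\mu/2$.
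\end{proof}

\section{Checking Membership in a Set}\label{sec:pcp}

In this section we fix $A\subseteq I$ and describe proofs that some element belongs to $A$. Using Lemma \ref{lem:code}(b), fix $\Phi_A\in\cV$ that equals $0$ on $A$ and $1$ on $I\setminus A$. A proof for $i$ will exhibit the quotients of Lemma \ref{lem:code}(c), and thereby show that $\Phi_A(i)=0$.

\subsection{The Honest Proofs}

Evaluation on $\cP$ is injective on $L$. So we can fix a set $J\subseteq\cP$ of $N$ points such that evaluation $L\to\F_q^J$ is bijective. The vectors $\theta_je_P$, for $1\le j\le 8$ and $P\in J$, form a basis of $W$ over $\F_p$. Let $\xi_{j,P}$ be the corresponding coordinates. Let $E_j(X)$ be the member of $L$ with $E_j(X)[P]=\xi_{j,P}(X)$ for all $P\in J$. The map $X\mapsto(E_1(X),\dots,E_8(X))$ is injective and $\F_p$-linear.

Let $i\in A$. Apply Lemma \ref{lem:code}(c) to $\Phi_A$, $i$ and these coordinates, to get quotients $Q_{j,P}$. Let $R_j(X)\in L$ take the value $Q_{j,P}(X)$ at each $P\in J$, and put
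\begin{equation}\label{eq:prod}
T(X)=\sum_{j=1}^8E_j(i)\,R_j(X)\ \in L'.
\end{equation}
Since $\Phi_A(i)=0$, the division identity becomes
\begin{equation}\label{eq:div}
\Phi_A(X)=\sum_{P\in J}\Big(\sum_{j=1}^8\xi_{j,P}(X)\,R_j(X)[P]-T(X)[P]\Big).
\end{equation}
A \emph{record} is an element $(i,R_1,\dots,R_8,T)$ of $I\times L^8\times L'$. The honest record at $X$ is $(i,R_1(X),\dots,R_8(X),T(X))$. For fixed $X$, the right side of \eqref{eq:div} is an $\F_2$-linear function of the record.

As $\dim L'\le3N$, the space $W\times L^8\times L'$ has dimension at most $96N$ over $\F_p$. Put $\ell=\lceil96N/\kappa\rceil$, and fix an $\F_p$-linear embedding of this space into the $\kappa\times\ell$ matrices over $\F_p$. The records form an $\F_2$-subspace of the matrices. Fix an $\F_2$-linear projection $\Pi$ onto it.

The set of \emph{positions} is $\Gamma=W\times\F_p^\kappa\times\F_p^\ell$, and a \emph{proof} is a function $\pi:\Gamma\to\F_2$. Let $Z(X)$ be the matrix of the honest record at $X$, and let $\Tr$ be the trace from $\F_p$ to $\F_2$. The \emph{honest proof} for $i$ is
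\[
\pi_i(X,w,z)=\Tr\big(w^{\mathsf T}Z(X)\,z\big).
\]

A \emph{step} is a vector $\alpha=(a,w',z')\in\Gamma$ in which $a$ is a $\cP$-direction. In a random step, $a$ is a random $\cP$-direction and $w',z'$ are uniform, all independently. Steps supply the parity checks that we need in Section \ref{sec:cuts}.

\begin{lemma}\label{lem:steps}
Every honest proof satisfies $\sum_{t\in\F_p}\pi_i(x+t\alpha)=0$ for every $x\in\Gamma$ and every step $\alpha$. The averaging operator of a random step has all its nontrivial eigenvalues in $[0,\lambda]$.
\end{lemma}
\begin{proof}
The first component of the honest record is constant, and the others are linear in the quotients. So $Z\in\cC_d$. Along $x+t\alpha$, the function $w^{\mathsf T}Z(X)z$ therefore has degree at most $d+2\le p-2$ in $t$. The first claim follows from \eqref{eq:sum} and additivity of the trace. A character of $\Gamma$ that depends on $(w,z)$ has eigenvalue zero, and the other characters are covered by Lemma \ref{lem:exp}.
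\end{proof}

The players will compare their elements through short fingerprints. Write each of the values $E_j(i)[P]$, for $1\le j\le8$ and $P\in\cP$, as $8\kappa$ bits in a fixed $\F_2$-basis of $\F_q$. The \emph{fingerprint} $\fp(i)\in\{0,1\}^K$ lists all these bits and their complements, so $K=128\kappa M$. Put $\tau=1/(1024\kappa)$.

\begin{lemma}\label{lem:fp}
Every fingerprint has exactly $K/2$ ones. Fingerprints of distinct elements have at most $(\frac12-4\tau)K$ ones in common.
\end{lemma}
\begin{proof}
Each bit and its complement contribute a single one. If $i\ne i'$, then $E_j(i)\ne E_j(i')$ for some $j$, and these functions differ at $M/2=4\tau K$ or more points. Each such point gives a complementary pair with no common one.
\end{proof}

\subsection{Description and Analysis of the Verifier}

For $1\le k\le\kappa$, write $\pi_{X,k}(z)=\pi(X,w_k,z)$, where $w_k$ is the $k$-th unit vector. Let $\psi$ be an $\F_2$-linear function from records to $\F_2$. There are vectors $z_1,\dots,z_\kappa\in\F_p^\ell$ such that $\psi(\Pi Z)=\sum_k\Tr(w_k^{\mathsf T}Zz_k)$ for all matrices $Z$. To \emph{read $\psi$ at $X$}, using a random vector $z\in\F_p^\ell$, we compute
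\[
\sum_{k=1}^\kappa\big(\pi_{X,k}(z+z_k)+\pi_{X,k}(z)\big).
\]
For an honest proof this is the value of $\psi$ on the honest record at $X$. An $\F_2$-linear function with values in $\F_q$ is read bit by bit. Examples are the functions that send a record to $E_j(i)[P]$, to $R_j[P]$, and to $T[P]$. The verifier is given in Algorithm \ref{alg:verify}.

\begin{algorithm}[h]
\caption{\sc CheckMembership}\label{alg:verify}
\textbf{Input:} A set $A\subseteq I$ and query access to a proof $\pi$.\\
\textbf{Output:} Accept if all checks pass, and reject otherwise.
\begin{algorithmic}[1]
\STATE Choose $X\in W$, a $\cP$-direction $a$, a point $P\in\cP$, and $z,z'\in\F_p^\ell$, independently at random. Use $z$ for all readings.
\STATE For each $k$, check that $\pi_{X,k}(z)+\pi_{X,k}(z')=\pi_{X,k}(z+z')$.
\STATE For each $j$, read $E_j(i)[P]$ at $X$ and at $X+a$. Check that the results agree.
\STATE For each $j$, read $R_j[P]$ at $X+ta$ for all $t\in\F_p$. Check that the results form a polynomial of degree at most $d$ in $t$.
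\STATE Check that the values read at $X$ satisfy $T[P]=\sum_jE_j(i)[P]\cdot R_j[P]$.
\STATE Read the right side of \eqref{eq:div} at $X$. Check that it equals $\Phi_A(X)$.
\end{algorithmic}
\end{algorithm}

For each $1\le k\le K$ we also have a \emph{decoder}. It chooses $X$ and $z$ uniformly and reads at $X$ the bit that defines the $k$-th coordinate of the fingerprint, complementing it where appropriate. It accepts if the result is $1$. Let $\Ver_A(\pi)$ and $\Dec_k(\pi)$ be the acceptance probabilities of the verifier and of the $k$-th decoder.

All these procedures are nonadaptive and make a constant number of queries. Each single query is uniformly distributed on a set of the form $W\times\{w\}\times\F_p^\ell$, which is a $p^{-\kappa}$ fraction of $\Gamma$.

\begin{lemma}\label{lem:pcp}
There is a rational constant $\mu_0\in(0,1)$ such that the following hold for every $A\subseteq I$.
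\begin{enumerate}
\item[(a)] If $i\in A$, then $\Ver_A(\pi_i)=1$ and $\Dec_k(\pi_i)=\fp(i)_k$ for all $k$.
\item[(b)] If $\Ver_A(\pi)\ge1-\mu_0$, then there is an $i\in A$ with $|\Dec_k(\pi)-\fp(i)_k|\le\tau$ for all $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from \eqref{eq:prod}, \eqref{eq:div} and the fact that $R_j\in\cC_d$. For part (b), let $\mu\le\mu_0$ be the rejection probability. We take $\mu_0$ small enough for the estimates below.

We use the analysis of the linearity test in \cite{BCHKS}: if a function from a finite $\F_2$-space to $\F_2$ violates additivity on a $\rho$ fraction of the pairs, then it differs from a linear function on at most a $\rho$ fraction of the points. Choose matrices $Z(X)$ so that $z\mapsto\Tr(w_k^{\mathsf T}Z(X)z)$ is a linear function nearest to $\pi_{X,k}$, for every $k$. Define records by
\[
\big(i(X),R_1(X),\dots,R_8(X),T(X)\big)=\Pi Z(X).
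\]
By Step 2, each query agrees with these linear functions with probability at least $1-\mu$. So with probability $1-O(\mu)$ all readings return the true values of these records. The true values therefore pass Steps 3--6 with probability $1-O(\mu)$.

The point $P$ is independent of $(X,a)$, and a nonzero member of $L'$ is nonzero at $P$ with probability at least $1/2$. It follows that each of the following holds with probability $1-O(\mu)$ over $(X,a)$:
\begin{enumerate}
\item[(i)] $i(X)=i(X+a)$;
\item[(ii)] the line $(X,a)$ is good for $R=(R_1,\dots,R_8)$;
\item[(iii)] $T(X)=\sum_jE_j(i(X))R_j(X)$, and \eqref{eq:div} holds at $X$.
\end{enumerate}
For (ii), interpolate $t\mapsto R_j(X+ta)$ by a polynomial of degree less than $p$ with coefficients in $L$. On a bad line, some coefficient of degree greater than $d$ is nonzero, and the true values fail Step 4 whenever it does not vanish at $P$.

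Let $\rho_1\ge\rho_2\ge\cdots$ be the densities of the level sets of $X\mapsto i(X)$. By Lemma \ref{lem:exp}, the probability of (i) is at most
\[
\sum_l\big(\rho_l^2+\lambda\rho_l(1-\rho_l)\big)\ \le\ 1-(1-\lambda)(1-\rho_1).
\]
So there is a single $i\in I$ with $i(X)=i$ for a $1-O(\mu)$ fraction of the points. Each decoder then obtains the corresponding bit of $\fp(i)$ with probability $1-O(\mu)\ge1-\tau$. It remains to show that $i\in A$.

For $P'\in\cP$, consider the probability over $X$ and $c$ that the line $(X,ce_{P'})$ is bad for $R$. By (ii), its average over $P'$ is $O(\mu)$. The points where it is at most twice the average form a large set $\cQ$. There are only $q=O(1)$ values of $c$, so in \emph{every} $\cQ$-direction the fraction of bad lines is $O(\mu)$. By Lemma \ref{lem:test}, $R$ agrees with some $R^*\in\cC_d(\cQ)$ outside an $O(\mu)$ fraction of $W$. Consider
\[
\Psi(X)=\Phi_A(X)-\sum_{P\in J}\sum_{j=1}^8\xi_{j,P}(X-i)\,R_j^*(X)[P].
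\]
This function lies in $\cC_{d+1}(\cQ)$. It vanishes wherever $i(X)=i$, $R(X)=R^*(X)$ and (iii) all hold, and hence on a $1-O(\mu)$ fraction of $W$. By Lemma \ref{lem:dist} it vanishes everywhere. Setting $X=i$ gives $\Phi_A(i)=0$. Since $i\in I$, this means that $i\in A$.
\end{proof}

\section{From Proofs to Sparse Cuts}\label{sec:cuts}

A \emph{literal} is a pair $(x,c)\in\Gamma\times\F_2$. Each player will have one node for each literal, so a cut selects a set $Y$ of that player's literals. We identify a proof $\pi$ with the set $\{(x,\pi(x)):x\in\Gamma\}$.

For a general set $Y$, let $y(x,c)$ be $1$ if $(x,c)\in Y$ and $-1$ otherwise. Write
\[
y(x,c)=u(x)+(-1)^cv(x).
\]
At each position, one of $u(x),v(x)$ is $\pm1$ and the other is $0$. We have $u(x)=0$ precisely when $Y$ contains exactly one literal of $x$; we call such a position \emph{proper}. The \emph{defect} of $Y$ is the fraction $\beta=\E u^2$ of improper positions. The \emph{bias} of $Y$ is $\bar u=\E u$. Thus $|\bar u|\le\beta$ and $|Y|=(1+\bar u)|\Gamma|$. Let $\pi_Y$ be the proof that agrees with $Y$ at the proper positions and is $0$ elsewhere.

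\subsection{Enforcing Consistency}

We first define a reward that penalizes the defect of any set with small bias. Let $r=2p-2$. Choose a uniform position $x$ and two independent random steps $\alpha,\alpha'$. Let $x_1,\dots,x_r$ list the positions $x+t\alpha$ and $x+t\alpha'$ for $t\in\F_p\setminus\{0\}$. Choose bits $c_1,\dots,c_r$ uniformly subject to having odd sum. Let $j$ be the number of indices $l$ with $(x_l,c_l)\in Y$, and define
\[
\Con(Y)=\E\Big[(j-r/2)^2+\mathbf 1[j\text{ is odd}]\Big]-\frac r4-1 .
\]
The function of $j$ inside the expectation is convex on the integers, since its second differences are $0$ and $4$. This is what will allow us to express it by a graph.

\begin{lemma}\label{lem:con}
Every honest proof has $\Con=0$. Every set $Y$ satisfies $\Con(Y)\le p^2\bar u^2-\beta/4$.
\end{lemma}
\begin{proof}
Put $y_l=y(x_l,c_l)$. Then $\sum_ly_l=2j-r$, and $\prod_ly_l=(-1)^j$ because $r$ is even. Any $r-1$ of the signs $(-1)^{c_l}$ are independent and uniform, and the product of all of them is $-1$. Averaging over the signs gives
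\begin{align*}
\E(j-r/2)^2&=\frac r4+\frac14\sum_{l\ne l'}\E\,u(x_l)u(x_{l'}),\\
\Pr[j\text{ is odd}]&=\frac12\Big(1-\E\prod_lu(x_l)+\E\prod_lv(x_l)\Big).
\end{align*}
These identities hold even if some of the positions coincide.

For an honest proof $\pi_i$ we have $u=0$ and $v=(-1)^{\pi_i}$. By Lemma \ref{lem:steps}, $\sum_l\pi_i(x_l)=\pi_i(x)+\pi_i(x)=0$. So $\prod_lv(x_l)=1$ and $\Con=0$.

Now let $Y$ be arbitrary. For $l\ne l'$, the position $x_l$ is uniform. The difference $x_{l'}-x_l$ is independent of it, and is distributed as one random step or as the sum of two independent steps. By Lemma \ref{lem:steps}, $\E\,u(x_l)u(x_{l'})\le\bar u^2+\lambda\beta$. Moreover,
\[
\E\prod_lu(x_l)=\E_x\Big(\E_\alpha\prod_{t\ne0}u(x+t\alpha)\Big)^2\ge0,
\qquad
\E\prod_lv(x_l)\le\E|v(x_1)|=1-\beta .
\]
Since $r^2/4\le p^2$, we get $\Con(Y)\le p^2(\bar u^2+\lambda\beta)-\beta/2$. Finally, $p^2\lambda\le1/4$.
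\end{proof}

Next we extend the verifier and the decoders to sets of literals. Suppose that a procedure queries positions $x_1,\dots,x_k$. Its \emph{value} on $Y$ is the expected number of accepted answer strings $(c_1,\dots,c_k)$ for which all the literals $(x_l,c_l)$ lie in $Y$. We denote these values by $\Ver_A(Y)$ and $\Dec_k(Y)$. If all queried positions are proper, this number is $1$ or $0$ according to whether $\pi_Y$ is accepted. It is always bounded by a constant, and each query is improper with probability at most $p^\kappa\beta$. So there is an integer constant $C\ge1$ with
\begin{equation}\label{eq:round}
|\Ver_A(Y)-\Ver_A(\pi_Y)|\le C\beta,\qquad|\Dec_k(Y)-\Dec_k(\pi_Y)|\le C\beta .
\end{equation}

\subsection{Two Players and One Balance Condition}

A \emph{configuration} consists of a set $Y$ of Alice's literals, a set $Y'$ of Bob's literals, and two strings $\sigma,\sigma'\in\{0,1\}^K$. Let $\beta',\bar u'$ be the defect and the bias of $Y'$. The agreement of the configuration is
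\[
\Agr=\frac1K\sum_{k=1}^K\Big(\sigma_k\big(\Dec_k(Y)-\tfrac12\big)+\sigma'_k\big(\Dec_k(Y')-\tfrac12\big)-|\sigma_k-\sigma'_k|\Big).
\]

Conductance will let us penalize only one linear combination of $\bar u$ and $\bar u'$. If we treated the players equally, a cut could select all of Alice's literals and none of Bob's without penalty. We therefore give Bob a small share of the volume and an even smaller share of the consistency reward. Put
\[
\nu=\frac1{16p^2},\qquad\eta=\frac{\nu^2}{8C},\qquad\gamma=2\tau\mu_0\eta .
\]
The \emph{imbalance} of a configuration is $\zeta=\bar u+\nu\bar u'$, and its score is
\[
\Score=\Con(Y)+\nu^2\Con(Y')+\eta\Big(\Ver_A(Y)+\Ver_B(Y')-2+\mu_0\big(\Agr-\tfrac12\big)\Big).
\]

\begin{lemma}\label{lem:score}
If $A\cap B\neq\emptyset$, some configuration has $\Score=0$ and $\zeta=0$. If $A\cap B=\emptyset$, every configuration has $\Score\le2p^2|\zeta|-\gamma$.
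\end{lemma}
\begin{proof}
If $i\in A\cap B$, take the two players' honest proofs for $i$ and $\sigma=\sigma'=\fp(i)$. Then $\zeta=0$. By Lemmas \ref{lem:fp}, \ref{lem:pcp}(a) and \ref{lem:con}, we have $\Agr=1/2$ and $\Score=0$.

Now let $A\cap B=\emptyset$. We have $|\bar u|\le|\zeta|+\nu$ and $\nu|\bar u'|\le|\zeta|+\beta$. Together with $|\bar u|\le\beta\le1$ and $|\bar u'|\le1$, these give
\[
p^2\bar u^2\le p^2|\zeta|+\frac\beta{16},\qquad\nu^2p^2(\bar u')^2\le\frac{|\zeta|+\beta}{16}.
\]
By Lemma \ref{lem:con},
\begin{equation}\label{eq:two}
\Con(Y)+\nu^2\Con(Y')\ \le\ 2p^2|\zeta|-\frac\beta8-\frac{\nu^2\beta'}4\ \le\ 2p^2|\zeta|-\frac{\nu^2}4(\beta+\beta').
\end{equation}

In the remaining terms of the score, replace $Y$ and $Y'$ by the proofs $\pi=\pi_Y$ and $\pi'=\pi_{Y'}$. By \eqref{eq:round}, this changes the score by at most $2C\eta(\beta+\beta')=\frac{\nu^2}4(\beta+\beta')$, which the last term of \eqref{eq:two} absorbs. So it suffices to show that, after the replacement,
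\begin{equation}\label{eq:goal}
\Ver_A(\pi)+\Ver_B(\pi')-2+\mu_0\big(\Agr-\tfrac12\big)\le-2\tau\mu_0 .
\end{equation}
The decoder values now lie in $[0,1]$. Maximizing over $\sigma$ and $\sigma'$ gives
\[
\Agr\le\frac1K\sum_k\max\{0,\Dec_k(\pi)+\Dec_k(\pi')-1\}\le1 .
\]
If either proof is rejected with probability more than $\mu_0$, the left side of \eqref{eq:goal} is at most $-\mu_0/2$, and we are done. Otherwise Lemma \ref{lem:pcp}(b) gives $i\in A$ and $i'\in B$ whose fingerprints match the decoder values up to $\tau$. These elements are distinct. By Lemma \ref{lem:fp}, $\Agr\le\frac12-4\tau+2\tau$, and \eqref{eq:goal} follows.
\end{proof}

\subsection{Construction of the Network}

Alice has a node for each of her literals, $K$ \emph{port} nodes, and two \emph{hubs} $s_A,t_A$. Bob has the corresponding nodes, with hubs $s_B,t_B$. We will add further nodes, which we call \emph{auxiliary}. A set $S$ of nodes is \emph{regular} if it contains $s_A$ and $s_B$ but neither $t_A$ nor $t_B$. A regular set determines a configuration: $Y$ and $Y'$ consist of its literals, and $\sigma,\sigma'$ indicate its ports. Whenever we create parallel edges, we merge them and add their weights.

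Put $n_0=|W|\,M^2p^{3\ell}$. Each random experiment used in the score is a uniform choice among a number of outcomes that divides a constant multiple of $n_0$. For the decoders we count the choice of $k$ as part of the experiment.

\begin{lemma}\label{lem:gadget}
Let $C_0$ be a sufficiently large constant, and suppose that $C_0n_0\le n=O(n_0)$. There are constants $C_1,C_2$ and $n$-node weighted graphs $G_1=G_1(A,B)$ with the following properties.
\begin{enumerate}
\item[(a)] Among the regular sets that determine a given configuration, the least cut weight is $C_1-\Score$. It is attained by a bisection.
\item[(b)] Every node other than a hub is adjacent to both hubs of its owner, and these edges make up at least $2/3$ of its weighted degree. The two hubs of each player are adjacent.
\item[(c)] There are $O(n)$ edges, of total weight at most $C_2$. All weights are multiples of a number $1/n_1$, where $n_1=O(n)$ is an integer independent of $A$ and $B$.
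\item[(d)] Each player's part depends only on that player's set. The parts are joined by $K$ fixed edges.
\end{enumerate}
\end{lemma}
\begin{proof}
Join corresponding ports of the two players by edges of weight $\eta\mu_0/K$. These account for the terms $|\sigma_k-\sigma'_k|$.

Up to an additive constant, the rest of the score is a sum of $O(n_0)$ terms with positive coefficients whose total is $O(1)$. Each term belongs to one player. It is a convex function $\psi(j)$, taken from a fixed finite family, of the number $j$ of entries of a list of $k=O(1)$ nodes that lie in $S$. Indeed, this is clear for $\Con$. The terms of $\Ver$ and of $\sigma_k\Dec_k$ are indicators that a whole list lies in $S$, which is a convex function of $j$. The terms $-\sigma_k/2$ are linear.

A convex function on $\{0,\dots,k\}$ is an affine function plus a nonnegative combination of the functions $\max\{0,j-l\}$ for $0<l<k$. Let $s,t$ be the hubs of the player. Create an auxiliary node, and join it to each entry of the list with weight $1$, to $s$ with weight $k$, and to $t$ with weight $2l$. If this node is placed on the better side of a regular cut, its edges contribute
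\[
\min\{k+j,\ k-j+2l\}=k+j-2\max\{0,j-l\}.
\]
Linear terms of either sign can be added freely: an edge from a node to $t$ is cut when the node is in $S$, and an edge to $s$ is cut when it is not. So a gadget of constant size and weight contributes a constant minus $\psi(j)$. Use one gadget for each term, scaled by the coefficient of the term.

If $C_0$ is large, each player has now used at most $n/4$ nodes. Add auxiliary padding nodes until Alice has $\lfloor n/2\rfloor$ nodes and Bob has $\lceil n/2\rceil$. Join each padding node to both hubs of its owner with weight $1/n_0$. Next, for every node other than a hub, record its current weighted degree, and join it to both hubs of its owner with that additional weight. Neither operation changes the differences between the weights of regular cuts. At least half of all nodes are padding nodes, and they can change sides at no cost. So an optimal regular set for a configuration can be chosen to be a bisection.

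The least cut weight for a configuration is now $c_A+c_B-\Score$. Here $c_A$ depends only on $A$, $c_B$ depends only on $B$, and both are $O(1)$. Take an even integer constant $C_1$ with $C_1/2>|c_A|,|c_B|$ for all inputs. Add the edges $s_At_A$ and $s_Bt_B$ with weights $C_1/2-c_A$ and $C_1/2-c_B$. This gives (a), (b) and (d). The total weight is $O(1)$. All coefficients have denominators dividing a constant multiple of $n_0$, which gives (c).
\end{proof}

It remains to make the conductance penalize the imbalance.

\begin{proof}[Proof (of Theorem \ref{thm:family})]
\emph{Size.} Increasing $g$ by one multiplies $n_0$ by at most a constant. Given a large $n$, take the largest $g$ with $C_0n_0\le n$; then $n=O(n_0)$. We have $M=O(\log|W|)$ and $p^{3\ell}\le p^3|W|^{36/\kappa}$. Therefore
\[
n=O\big(|W|^{1+36/\kappa}\log^2|W|\big).
\]
By \eqref{eq:rate}, we can choose $\kappa$ in terms of $\delta$ so that $|I|\ge n^{1-\delta/2}$ for all large $n$.

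\emph{The network.} Let $\Lambda$ be a large integer constant. Obtain $G=G(A,B)$ from $G_1$ by adding:
\begin{itemize}
\item edges of weight $\Lambda^2/(2|\Gamma|)$ from each of Alice's literals to $s_A$ and to $t_A$;
\item edges of weight $\nu\Lambda^2/(2|\Gamma|)$ from each of Bob's literals to $s_B$ and to $t_B$;
\item the edges $s_As_B$ and $t_At_B$, each of weight $\Lambda^3$.
\end{itemize}
Exactly $K+2=O(\log n)$ edges join the two players, so Property 1 holds. Every node is equal or adjacent to $s_A$ or $s_B$, and these two nodes are adjacent. So the diameter is at most $3$. Multiplying all weights by a common denominator makes them integers of size $O(n)$ and changes no conductance. We use the unscaled weights below. Put
\[
c^*=(1+\nu)\Lambda^2+C_1,\quad U=2\Lambda^3+2(1+\nu)\Lambda^2,\quad
\phi_0=\frac{c^*}U,\quad\phi_1=\frac{c^*+\gamma}{U+2C_2}.
\]
As $\Lambda$ grows, both $\phi_0$ and $\phi_1$ are asymptotic to $(1+\nu)/(2\Lambda)$. Also, $\gamma/c^*$ has order $\Lambda^{-2}$, whereas $2C_2/U$ has order $\Lambda^{-3}$. So we can fix $\Lambda$ such that
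\begin{equation}\label{eq:Lambda}
\phi_0<\phi_1\le\frac13,\qquad\phi_1\Lambda^2\ge2p^2,\qquad U+C_2\le3\Lambda^3,\qquad\phi_0\le\frac2{3\Lambda}.
\end{equation}
Choose a constant $\eps>0$ with $(1+\eps)\phi_0<\phi_1$. The total edge weight is at most $U+C_2$. So the smaller of the two volumes of any cut is at most $3\Lambda^3$.

\emph{Cuts with no regular side.} If a cut separates $s_A$ from $s_B$, or $t_A$ from $t_B$, its weight is at least $\Lambda^3$, and its conductance is at least $1/3$. If all four hubs lie on one side, then at least $2/3$ of the volume of the other side comes from edges to the hubs, by Lemma \ref{lem:gadget}(b). The conductance is then at least $2/3$. Every other cut has a regular side.

\emph{Regular cuts.} Let $S$ be regular. Exactly one of the two new edges at each literal is cut. By Lemma \ref{lem:gadget}(a),
\begin{equation}\label{eq:cut}
\cut(S)\ge c^*-\Score,
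\end{equation}
and for each configuration some bisection attains equality. The new edges contribute $2\Lambda^3+(1+\nu)\Lambda^2$ to the volume of $S$ at the hubs, and $\Lambda^2(1+\bar u)+\nu\Lambda^2(1+\bar u')$ at the literals. The total is $U+\Lambda^2\zeta$. Likewise they contribute $U-\Lambda^2\zeta$ to the volume of $\bar S$. The edges of $G_1$ add at most $2C_2$ to either side. Hence
\begin{equation}\label{eq:vol}
U-\Lambda^2|\zeta|\ \le\ \min\{\vol(S),\vol(\bar S)\}\ \le\ U+2C_2-\Lambda^2|\zeta| .
\end{equation}

If $A\cap B\ne\emptyset$, Lemma \ref{lem:score} gives a configuration with $\Score=\zeta=0$. The corresponding bisection has conductance at most $c^*/U=\phi_0$. This is Property 3.

If $A\cap B=\emptyset$, then Lemma \ref{lem:score} and \eqref{eq:Lambda}--\eqref{eq:vol} give, for every regular $S$,
\[
\cut(S)\ \ge\ c^*+\gamma-2p^2|\zeta|\ \ge\ \phi_1\big(U+2C_2-\Lambda^2|\zeta|\big)\ \ge\ \phi_1\min\{\vol(S),\vol(\bar S)\}.
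\]
So $\phi(G)\ge\phi_1>(1+\eps)\phi_0$. This is Property 4.

Finally, for all $A$ and $B$, the new edges alone give every regular cut weight at least $\Lambda^2$. So $\phi(G)\ge1/(3\Lambda)\ge\phi_0/2$, which completes Property 2.
\end{proof}

\section{Lower Bound}\label{sec:lb}

In the set disjointness problem, Alice holds $A\subseteq I$, Bob holds $B\subseteq I$, and they must decide whether $A\cap B=\emptyset$. Every protocol with shared randomness that is correct with probability at least $2/3$ on each input exchanges $\Omega(|I|)$ bits \cite{KS,Raz}.

\begin{proof}[Proof (of Theorem \ref{thm:main})]
Take the networks of Theorem \ref{thm:family}, with identifiers fixed in advance. Suppose that an algorithm distinguishes the two cases in $T$ rounds. Since the diameter is at most $3$, all nodes can learn the answer in $O(1)$ further rounds.

Alice and Bob simulate the algorithm on $G(A,B)$. By Property 1, each player knows the initial state of all of his or her nodes. To simulate a round, they exchange the messages sent over the $O(\log n)$ edges between them, which takes $O(\log^2n)$ bits. By Properties 3 and 4, the answer tells them whether $A$ and $B$ intersect. Hence
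\[
(T+O(1))\cdot O(\log^2n)=\Omega(|I|)=\Omega(n^{1-\delta/2}),
\]
and so $T=\Omega(n^{1-\delta})$.

A $(1+\eps)$-approximation of $\phi(G)$ is at most $(1+\eps)\phi_0$ in the first case and exceeds this value in the second. If the algorithm outputs a cut, the nodes can compute its weight and its two volumes in $O(1)$ more rounds, by summing over a spanning tree of depth two rooted at $s_A$. So both kinds of approximation algorithm obey the same bound.
\end{proof}

\begin{remark}
The same gap persists at smaller conductances. Let $k$ be a positive integer bounded by a polynomial in $n$. Attach to each node $v$ a new leaf, by an edge of weight $k\cdot\vol(\{v\})$. This doubles the number of nodes and leaves the diameter at most $5$. It also divides the conductance by exactly $1+2k$. Indeed, if every leaf stays with its neighbor, cut weights are unchanged and volumes are multiplied by $1+2k$. Separating a leaf from its neighbor adds the weight of its edge to the cut, and increases the smaller volume by at most that amount. So it cannot produce a cut of smaller conductance than $\phi(G)/(1+2k)$.
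\end{remark}

\section{Conclusion}\label{sec:conclusion}

We showed that for every $\delta>0$ some constant accuracy in the conductance of a weighted network costs $\Omega(n^{1-\delta})$ rounds. As the accuracy increases, no algorithm can improve by a fixed power of $n$ on collecting a sparsifier at a single node. This is so even when the diameter and the conductance are constants.

Several questions remain. The first is whether one fixed $\eps$ already forces $n^{1-o(1)}$ rounds; in our proof $\eps$ shrinks with $\delta$. The second is whether every constant approximation factor requires polynomially more than $\sqrt n$ rounds. The third concerns unweighted networks. Weights allow our networks to have constant conductance while two large parts communicate over only $O(\log n)$ edges. Without weights this is impossible, so a comparable bound at constant conductance would need a different method.

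\end{document}
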